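\documentclass[conference,a4paper,10pt]{IEEEtran}

\usepackage{amsmath,amssymb}
\usepackage{amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\begin{document}

\title{A Short Proof for the Privacy-Utility Management of Hypothesis Tests}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
Li and Oechtering showed that, under a utility guarantee, the asymptotic minimum error exponent of a Bayesian composite test on a privacy hypothesis is an infimum of Chernoff information rates. A short, self-contained proof of this theorem is given. Its only analytic tools are Rolle's theorem, Jensen's inequality, and the additivity of the variance. No large deviation theorem is assumed, not even Chernoff's. The argument also gives a privacy guarantee at finite block length, extends to $m$-ary hypotheses, and, with a padding step, shows that the lower limits in the theorem are limits.
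\end{abstract}

\section{Introduction}
\label{sec:intro}
The trade-off between privacy and utility depends on how the leakage is quantified. Common choices are the mutual information \cite{wyner1975,varodayan2011}, the maximal leakage \cite{liao2017}, and the error exponent of an adversary's hypothesis test \cite{li2018adv}. Li and Oechtering \cite{li2018} use error exponents for both objectives: one released sequence is tested for a utility hypothesis and for a correlated privacy hypothesis. Their main result \cite[Theorem 2]{li2018} expresses the best asymptotic privacy exponent as an infimum of Chernoff information rates.

Most of the work in \cite{li2018} lies in finding the exponent of a composite test with i.i.d. observations. This is done with the method of types, Sanov's theorem, strong duality, and a geometric case analysis of a concave function of two variables. A shorter route is indicated in \cite[Remark 1]{li2018}: reduce to pairs of distributions as in \cite{leang1997}, and quote Chernoff's theorem \cite{chernoff1952}. Park and Lee \cite{park2026} give such a reduction for general finite decision problems, and likewise finish by quoting an exponent theorem. On this route the essential step, a lower bound on the error probability, stays inside the quoted theorem. That bound is usually proved with Sanov's theorem and a constrained divergence minimization \cite[Section 11.9]{cover2006}, or by restricting a tilted distribution to a typical set \cite[Theorem 5]{sgb1967}.

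In this paper, we prove \cite[Theorem 2]{li2018} from the definitions, including this step. All output distributions of a management policy have the same support, so Rolle's theorem provides a tilt under which a given log-likelihood ratio has mean zero. Jensen's inequality then gives the lower bound directly. No types, typical sets, or duality are needed, and we never have to show that the tilt is optimal.

The ingredients have the following origins. The repetition of a policy is taken from \cite{li2018}, and the reduction to pairs follows \cite{leang1997} and \cite[Remark 1]{li2018}. Exponential tilting is classical \cite{chernoff1952,sgb1967}. The closest precedent for our lower bound is the proof of \cite[Theorem 4]{kontorovich2024}, where Kontorovich and Avital combine Jensen's inequality with a second moment for mirror-image Bernoulli products. In their setting symmetry centers the log-likelihood ratio. We use their computation, with Rolle's theorem in place of the symmetry.

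\section{Problem Statement}
\label{sec:problem}
We recall the model of \cite{li2018}. Logarithms are natural. The utility hypothesis $U$ and the privacy hypothesis $P$ take values in $\{0,1\}$. Their joint prior $p_{U,P}$ has largest value $p_{\max}$ and smallest value $p_{\min}>0$.\footnote{Positivity of the prior is used tacitly in \cite{li2018}. Section \ref{sec:example} shows that the theorem is false without it.} Given $(U,P)=(u,p)$, the inputs $X_i$ are i.i.d. with pmf $p_{X|u,p}$, and these four pmfs have a common finite support $\mathcal{X}\subset\mathbb{R}$. The noise variables $Z_i$ are i.i.d. with finite support $\mathcal{Z}\subset\mathbb{R}$, and are independent of the hypotheses and the inputs.

Fix $s\geq0$ and $\lambda\geq0$. An \emph{$n$-slot policy} $\phi$ is a randomized map from $(x^n,z^n)\in\mathcal{X}^n\times\mathcal{Z}^n$ to $y^n\in\mathcal{X}^n$ whose output always obeys
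\begin{equation}
0\leq\frac1n\sum_{i=1}^n(y_i+z_i-x_i)\leq s.
\label{eq:constraint}
\end{equation}
It induces four output pmfs $p_{Y^n|u,p}$. The least error probability of a test on $P$ based on $Y^n$ is
\begin{equation}
\alpha_P(\phi)=\sum_{y^n}\min_{p}\sum_{u}p_{U,P}(u,p)\,p_{Y^n|u,p}(y^n).
\label{eq:bayes}
\end{equation}

Let $\Delta<\infty$ be the largest value of $\log\bigl(p_{X|u,p}(x)/p_{X|u',p'}(x)\bigr)$ over $x\in\mathcal{X}$ and $u,p,u',p'\in\{0,1\}$. Then $p_{X^n|u,p}\leq e^{n\Delta}p_{X^n|u',p'}$. The channel from $X^n$ to $Y^n$ does not depend on the hypotheses, so
\begin{equation}
p_{Y^n|u,p}\leq e^{n\Delta}\,p_{Y^n|u',p'}.
\label{eq:ratio}
\end{equation}
In particular, the four output pmfs have the same support.

For pmfs $Q_1$ and $Q_2$ with a common finite support $\mathcal{S}$, the Chernoff information is
\begin{equation}
\begin{gathered}
C(Q_1\|Q_2)=-\log\min_{0\leq\mu\leq1}f(\mu),\\
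\text{where}\quad f(\mu)=\sum_{v\in\mathcal{S}}Q_1(v)^{\mu}Q_2(v)^{1-\mu}.
\end{gathered}
\label{eq:chernoff}
\end{equation}
The minimal Chernoff informations of a policy are
\begin{equation*}
\begin{aligned}
C_U(\phi)&=\min_{p,p'}C(p_{Y^n|1,p}\|p_{Y^n|0,p'}),\\
C_P(\phi)&=\min_{u,u'}C(p_{Y^n|u,1}\|p_{Y^n|u',0}).
\end{aligned}
\end{equation*}
Put $\beta=\log(8p_{\max})\geq\log2$, and let $\Phi^n_{s,\lambda}$ consist of the $n$-slot policies that meet the utility guarantee
\begin{equation}
C_U(\phi)\geq n\lambda+\beta.
\label{eq:utility}
\end{equation}
The pair $(s,\lambda)$ is \emph{feasible} if some $\Phi^n_{s,\lambda}$ is nonempty.

The quantities to be compared are the minimum error exponent of the privacy test and the minimum Chernoff information rate,
\begin{equation*}
E_n=\min_{\phi\in\Phi^n_{s,\lambda}}\frac1n\log\frac{1}{\alpha_P(\phi)},
\qquad
\Gamma_n=\min_{\phi\in\Phi^n_{s,\lambda}}\frac{C_P(\phi)}{n}.
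\end{equation*}
Both are $+\infty$ when $\Phi^n_{s,\lambda}$ is empty.\footnote{Otherwise the minima are attained. The $n$-slot policies form a compact set of stochastic matrices, on which $\alpha_P$ is continuous. Each summand in (\ref{eq:chernoff}), taken as zero off the support, lies between two output probabilities that vanish together. It is therefore jointly continuous in $(\mu,\phi)$, so $C_U$ and $C_P$ are continuous too.}

\section{Error Exponent of the Composite Test}
\label{sec:exponent}
This section bounds the error probability from both sides, first for two pmfs and then for the privacy test under a repeated policy.

\subsection{Two Distributions with I.I.D. Observations}

\begin{definition}
The overlap of pmfs $Q_1$ and $Q_2$ is
\begin{equation*}
A(Q_1,Q_2)=\sum_{v}\min\{Q_1(v),Q_2(v)\}.
\end{equation*}
\end{definition}

We write $Q^{\otimes l}$ for the pmf of $l$ independent samples from $Q$.

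\begin{lemma}
Let $Q_1$ and $Q_2$ have a common finite support on which $|\log(Q_1/Q_2)|\leq d$, and let $C=C(Q_1\|Q_2)$. For all $l\geq1$,
\begin{equation*}
e^{-lC-d\sqrt{l}}\leq A(Q_1^{\otimes l},Q_2^{\otimes l})\leq e^{-lC}.
\end{equation*}
\label{lem:overlap}
\end{lemma}

Lemma \ref{lem:overlap} is proved in the appendix from Rolle's theorem and Jensen's inequality.

\begin{remark}
The upper bound is the usual Chernoff bound. A lower bound of the same order appears in \cite[Theorem 5]{sgb1967}, and a sharper one in \cite{zhou2019}. Our interest is in the brevity of the derivation.
\end{remark}

\subsection{Bounds for a Repeated Policy}
For a $k$-slot policy $\phi$, let $\phi^{\otimes l}$ apply $\phi$ independently to $l$ consecutive blocks. Averaging (\ref{eq:constraint}) over the blocks shows that $\phi^{\otimes l}$ is a $kl$-slot policy. Its output pmfs are $p_{Y^k|u,p}^{\otimes l}$. Passing to $l$-fold products replaces $f$ by $f^l$ in (\ref{eq:chernoff}), so
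\begin{equation}
C_U(\phi^{\otimes l})=l\,C_U(\phi).
\label{eq:tensor}
\end{equation}

\begin{proposition}
For every $k$-slot policy $\phi$ and all $l\geq1$,
\begin{equation}
p_{\min}\,e^{-k\Delta\sqrt{l}}\leq e^{lC_P(\phi)}\,\alpha_P(\phi^{\otimes l})\leq4p_{\max}.
\label{eq:main}
\end{equation}
\label{prop:bounds}
\end{proposition}

The proof, also in the appendix, compares (\ref{eq:bayes}) with four overlaps and applies Lemma \ref{lem:overlap} to each.

\section{Optimal Management}
\label{sec:management}
We now prove the main theorem of \cite{li2018}.

\begin{theorem}[{\cite[Theorem 2]{li2018}}]
If $(s,\lambda)$ is feasible, then
\begin{equation*}
\liminf_{n\to\infty}E_n=\inf_{n\geq1}\Gamma_n=\liminf_{n\to\infty}\Gamma_n.
\end{equation*}
\label{thm:main}
\end{theorem}

\begin{IEEEproof}
With $l=1$, the upper bound in (\ref{eq:main}) gives $\alpha_P(\phi)\leq4p_{\max}e^{-n\Gamma_n}$ for every $\phi\in\Phi^n_{s,\lambda}$. Hence
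\begin{equation}
\Gamma_n\leq E_n+\frac{\log(4p_{\max})}{n}.
\label{eq:converse}
\end{equation}

Next, take any $k$ for which $\Phi^k_{s,\lambda}$ is nonempty, and let $\phi$ attain $\Gamma_k$. By (\ref{eq:utility}) and (\ref{eq:tensor}),
\begin{equation*}
C_U(\phi^{\otimes l})\geq l(k\lambda+\beta)\geq kl\lambda+\beta,
\end{equation*}
so $\phi^{\otimes l}\in\Phi^{kl}_{s,\lambda}$. The lower bound in (\ref{eq:main}) gives
\begin{equation}
E_{kl}\leq\Gamma_k+\frac{\Delta}{\sqrt{l}}+\frac{\log(1/p_{\min})}{kl}.
\label{eq:achieve}
\end{equation}
Letting $n\to\infty$ in (\ref{eq:converse}) and $l\to\infty$ in (\ref{eq:achieve}), we obtain
\begin{equation*}
\inf_{k\geq1}\Gamma_k\leq\liminf_{n\to\infty}\Gamma_n\leq\liminf_{n\to\infty}E_n\leq\inf_{k\geq1}\Gamma_k,
\end{equation*}
so equality holds throughout.
\end{IEEEproof}

Inequality (\ref{eq:achieve}) is a privacy guarantee at finite block length: after $l$ repetitions, the exponent exceeds $\Gamma_k$ by at most $O(1/\sqrt{l})$, uniformly in $k$. The following two additions are not needed for Theorem \ref{thm:main}.

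\begin{proposition}
If $(s,\lambda)$ is feasible, then $\Phi^n_{s,\lambda}$ is nonempty for all large $n$, and both $E_n$ and $\Gamma_n$ converge to $\inf_k\Gamma_k$.
\label{prop:limit}
\end{proposition}

The proof in the appendix pads a repeated policy with a few unprocessed inputs.

\begin{remark}
The $m$-ary case, left for future work in \cite{li2018}, has the same proof. Let $U$ and $P$ range over finite sets $\mathcal{U}$ and $\mathcal{P}$ of size at least two, with a positive joint prior. Define $C_U$ and $C_P$ as minima over the pairs $(u,p)$, $(u',p')$ with $u\neq u'$ and with $p\neq p'$, respectively, and let $\beta$ be any positive constant. If $M_p$ denotes the inner sum in (\ref{eq:bayes}), an output $y^n$ now contributes $\sum_pM_p-\max_pM_p$ to the error probability. This lies between the largest of the numbers $\min\{M_p,M_{p'}\}$, $p<p'$, and their sum. The proof of Proposition \ref{prop:bounds} then applies with $4$ replaced by $|\mathcal{U}|^2\binom{|\mathcal{P}|}{2}$. Theorem \ref{thm:main} and Proposition \ref{prop:limit} follow as before.
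\end{remark}

\section{Numerical Example}
\label{sec:example}
Let $\mathcal{X}=\{0,1\}$, $\mathcal{Z}=\{0\}$, and $s=\lambda=0$. By (\ref{eq:constraint}), every policy preserves the number of ones. Thus $p_{Y^n|u,p}=w\,p_{X^n|u,p}$, where the weight $w(y^n)\geq0$ does not depend on $(u,p)$ and averages to one over the sequences with any given number of ones. It follows that $\alpha_P$, $C_U$, and $C_P$ are the same as for the identity policy. Here Theorem \ref{thm:main} reduces to the composite form of Chernoff's theorem, which is why we have proved Lemma \ref{lem:overlap} instead of quoting it.

Let $p_{X|u,p}(1)$ equal $0.2$, $0.8$, $0.1$, $0.9$ for $(u,p)=(0,0)$, $(0,1)$, $(1,0)$, $(1,1)$, respectively. These pmfs are distinct, so (\ref{eq:utility}) holds for all large $n$. For the pair $p_{X|0,1}$, $p_{X|0,0}$, the minimum of $f$ is $f(1/2)=4/5$. For the other three pairs in $C_P$, the values of $f(1/2)$ are $1/\sqrt2$, $1/\sqrt2$, and $3/5$, all below $4/5$. Hence $\Gamma_n=\log(5/4)$ for these $n$. Under the uniform prior, Proposition \ref{prop:bounds} with $k=1$ and $\Delta=\log9$ gives
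\begin{equation*}
\log\frac54\leq E_n\leq\log\frac54+\frac{\log9}{\sqrt n}+\frac{\log4}{n}.
\end{equation*}
If the prior is instead uniform on $\{(1,0),(1,1)\}$, Lemma \ref{lem:overlap} gives $E_n\to\log(5/3)$, while $\Gamma_n\to\log(5/4)$. The assumption $p_{\min}>0$ therefore cannot be dropped.

\section{Conclusion}
\label{sec:conclusion}
The Li--Oechtering characterization follows from one two-sided estimate for a repeated policy, and that estimate needs only a mean-zero tilt and a second moment. Theorem \ref{thm:main} uses the management and utility constraints through their stability under repetition. The same proof thus applies, with infima in place of minima, to any class of policies having that property.

\appendix
\subsection{Proof of Lemma \ref{lem:overlap}}
\begin{IEEEproof}
For $a,b>0$ and $0\leq\mu\leq1$, the mean $a^\mu b^{1-\mu}$ lies between $\min\{a,b\}$ and $\max\{a,b\}$. Equivalently,
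\begin{equation}
a^\mu b^{1-\mu}e^{-|\log(a/b)|}\leq\min\{a,b\}\leq a^\mu b^{1-\mu}.
\label{eq:scalar}
\end{equation}
We take $a=Q_1^{\otimes l}(v^l)$ and $b=Q_2^{\otimes l}(v^l)$, and sum over the common support. The right inequality gives $A(Q_1^{\otimes l},Q_2^{\otimes l})\leq f(\mu)^l$ for every $\mu\in[0,1]$, which is the upper bound.

Since $f(0)=f(1)=1$, Rolle's theorem gives a $\mu\in(0,1)$ with $f'(\mu)=0$. Let $V_1,\dots,V_l$ be i.i.d. with pmf $Q_1^\mu Q_2^{1-\mu}/f(\mu)$, and put
\begin{equation*}
L=\sum_{i=1}^l\log\frac{Q_1(V_i)}{Q_2(V_i)}.
\end{equation*}
The summands are independent, are bounded by $d$ in absolute value, and have mean $f'(\mu)/f(\mu)=0$. Hence $(\mathbb{E}|L|)^2\leq\mathbb{E}L^2\leq ld^2$. The left inequality in (\ref{eq:scalar}), Jensen's inequality, and $f(\mu)\geq e^{-C}$ now give
\begin{equation*}
\begin{aligned}
A(Q_1^{\otimes l},Q_2^{\otimes l})&\geq f(\mu)^l\,\mathbb{E}e^{-|L|}\\
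&\geq f(\mu)^l\,e^{-\mathbb{E}|L|}\geq e^{-lC-d\sqrt{l}},
\end{aligned}
\end{equation*}
which is the lower bound.
\end{IEEEproof}

\subsection{Proof of Proposition \ref{prop:bounds}}
\begin{IEEEproof}
On nonnegative numbers, the minimum is nondecreasing and subadditive in each argument. Therefore
\begin{equation*}
\begin{aligned}
\max_{u,u'}\min\{a_u,b_{u'}\}&\leq\min\{a_0+a_1,\,b_0+b_1\}\\
&\leq\sum_{u,u'}\min\{a_u,b_{u'}\}.
\end{aligned}
\end{equation*}
Apply this to each term of (\ref{eq:bayes}) for the policy $\phi^{\otimes l}$, and bound the prior by $p_{\min}$ and $p_{\max}$. With $A_{u,u'}=A(p_{Y^k|u,1}^{\otimes l},p_{Y^k|u',0}^{\otimes l})$, we get
\begin{equation*}
p_{\min}\max_{u,u'}A_{u,u'}\leq\alpha_P(\phi^{\otimes l})\leq4p_{\max}\max_{u,u'}A_{u,u'}.
\end{equation*}
By (\ref{eq:ratio}), Lemma \ref{lem:overlap} applies to each pair with $d=k\Delta$. It places $\max_{u,u'}A_{u,u'}$ between $e^{-lC_P(\phi)-k\Delta\sqrt{l}}$ and $e^{-lC_P(\phi)}$, which proves (\ref{eq:main}).
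\end{IEEEproof}

\subsection{Proof of Proposition \ref{prop:limit}}
\begin{IEEEproof}
Take any $k$ for which $\Phi^k_{s,\lambda}$ is nonempty, and let $\phi$ attain $\Gamma_k$. Apply $\phi$ to a constant noise sequence with value $z\in\mathcal{Z}$. If every input equals $\max\mathcal{X}$, then (\ref{eq:constraint}) forces $z\geq0$. If every input equals $\min\mathcal{X}$, it forces $z\leq s$. Hence the choice $y_i=x_i$ always satisfies $0\leq y_i+z_i-x_i\leq s$.

Write $n=kl+r$ with $l\geq1$ and $0\leq r<k$. Let $\psi$ apply $\phi^{\otimes l}$ to the first $kl$ slots and set $y_i=x_i$ in the last $r$. By the previous paragraph, $\psi$ is an $n$-slot policy. The extra slots multiply each function $f$ in (\ref{eq:chernoff}) by a factor that is at most one, by the weighted inequality of arithmetic and geometric means. Thus
\begin{equation*}
C_U(\psi)\geq l(k\lambda+\beta)\geq n\lambda+\beta
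\end{equation*}
as soon as $(l-1)\beta\geq k\lambda$. So $\psi\in\Phi^n_{s,\lambda}$ for all large $n$.

For the last $r$ slots, insert $p_{X^r|u,p}\geq e^{-r\Delta}p_{X^r|0,0}$ into (\ref{eq:bayes}) and sum them out. This gives $\alpha_P(\psi)\geq e^{-r\Delta}\alpha_P(\phi^{\otimes l})$. By (\ref{eq:main}), for all large $n$,
\begin{equation*}
nE_n\leq kl\,\Gamma_k+k\Delta(\sqrt{l}+1)+\log(1/p_{\min}).
\end{equation*}
Hence $\limsup_nE_n\leq\inf_k\Gamma_k$. Together with (\ref{eq:converse}) and $\Gamma_n\geq\inf_k\Gamma_k$, this proves both limits.
\end{IEEEproof}

\end{document}
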